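# The Error Exponent of Non-Adaptive Group Testing with Many Inhibitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing with inhibitors (GTI), $n$ items include $d$ defectives and $r$ inhibitors, and a pool is positive when it holds a defective and no inhibitor. For $d=o(r)$, Ganesan, Ebrahimi, Jaggi and Saligrama classified all items with error probability $n^{-\delta}$ using $O((1+\delta)\frac{r^2}{d}\ln n)$ non-adaptive tests. We determine how fast the error probability can fall, over all non-adaptive designs and all decoders. Suppose that $r$ and $d$ are known, $1\le d=o(r)$, and $n^\theta\le r=o(n)$ for a fixed $\theta>0$. For $\frac{r^2}{d}\ln n\ll T\ll\min\{r^3/d,n^2\}$, the least error probability with $T$ tests is
$$\phi(T/r^2)^{(2+o(1))d},$$
where $\phi$ is a convex envelope that does not depend on $n$, $r$ or $d$. Averaged over the matrix, i.i.d. designs attain this exponent if and only if $T=o(r^2)$. For larger $T$ we attain it with a design built from rank-metric codes and affine planes, decodable in time $O(nT)$. The range of $T$ ends within a logarithmic factor of zero error, for which $O(\frac{r^3}{d}\ln n)$ tests suffice. Under corresponding assumptions, we also find the exponent when only upper bounds on $r$ and $d$ are known.

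## I. Introduction

Group testing finds a few defective items by testing pools. Farach et al. [2] added inhibitors, any one of which makes its pool negative. Recovering both the defectives and the inhibitors is called the Sample Classification Problem (SCP). We study non-adaptive SCP when inhibitors greatly outnumber defectives.

In this regime, Ganesan et al. [1] reached error probability $n^{-\delta}$ with an i.i.d. design. Their number of tests exceeds their lower bound by a factor $\log(r/d)$, and that lower bound is used again in [3]. It comes from Fano's inequality, so it does not grow as the error probability shrinks. Zero-error inhibitor problems are studied in [4]–[7], where the non-adaptive SCP designs of [5], [6] use order $r^3\log n$ tests or more. These results leave open the trade-off between the number of tests and the error probability. For classical group testing, the threshold for vanishing error is known [8], and Bay, Price and Scarlett [9] single out this trade-off as a main remaining challenge.

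We determine the trade-off for GTI, including its leading constant, on a range that extends from just above the number of tests in [1] to within a logarithmic factor of zero error. Table I summarizes the comparison. Throughout,
$$\kappa=\max_{x>0}\,\bigl(-x^2\ln(1-e^{-x})\bigr)\approx0.5855 .$$

**Table I.** Non-adaptive tests needed for SCP when $d=o(r)$, or when only bounds $R$ and $D=o(R^2)$ are known. Our entries assume $n^\theta\le r=o(n)$. Those involving $\epsilon$ also assume $\ln n\ll\ln\frac1\epsilon\ll\min\{r,n^2d/r^2\}$. In the last row these conditions are read with $(r,d)=(R,1)$.

| Reference | Knowledge | Error | Number of tests |
|---|---|---|---|
| [1] | Exact | $n^{-\delta}$ | $\Omega\big(\frac{r^2\ln n}{d\ln(r/d)}\big)$ and $O\big((1+\delta)\frac{r^2}{d}\ln n\big)$ |
| [1] | Bounds | $n^{-\delta}$ | $\Omega\big(\frac{R^2\ln n}{\ln R}\big)$ and $O((1+\delta)R^2\ln n)$ |
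| This work | Exact | $\ln\frac1\epsilon\ll d$ | $\sim\frac{e^2}{8}\frac{r^2}{d}\ln\frac1\epsilon$ |
| This work | Exact | $\ln\frac1\epsilon=\Theta(d)$ | $\sim r^2\phi^{-1}(\epsilon^{1/(2d)})$ |
| This work | Exact | $\ln\frac1\epsilon\gg d$ | $\sim\frac1{2\kappa}\frac{r^2}{d}\ln\frac1\epsilon$ |
| This work | Exact | $0$ | $\Omega(\min\{r^3/d,n^2\})$ and $O\big(\frac{r^3}{d}\ln n\big)$ |
| This work | Bounds | $\epsilon$ | $\sim\frac1\kappa R^2\ln\frac1\epsilon$ |

An inhibitor can reveal itself only in a pool that it shares with a defective. The exponent is therefore governed by how evenly the design covers *pairs* of items. This is an analogue for pairs of the advantage of near-constant column weights in classical group testing [10].

The contributions and organization are as follows.

- Section II defines the model and the function $\phi$.
- Section III obtains an economical covering of pairs from rank-metric codes [15], [16].
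- Section IV gives the design and its error analysis. The decoder combines column matching [13] with the definite defectives rule [14].
- Section V proves the matching lower bound for every non-adaptive design. Its use of a correlation inequality to mask items comes from [11], [12], [8].
- Section VI treats the case where only upper bounds are known.

*Notation:* Limits are taken as $n\to\infty$. We write $f\ll g$ for $f=o(g)$, $f\sim g$ for $f/g\to1$, and $y_+=\max\{y,0\}$.

## II. Model

A configuration is a pair of disjoint sets $(\mathcal D,\mathcal I)$ of sizes $d$ and $r$, chosen uniformly at random. The remaining items are normal. A design is a $T\times n$ binary matrix whose rows are the pools. A pool is positive exactly when it meets $\mathcal D$ and misses $\mathcal I$. We call it *active* if it meets $\mathcal D$.

Let $P_e^*(T)$ be the least probability of failing to recover $(\mathcal D,\mathcal I)$, over all designs and decoders. By averaging, randomized designs cannot do better. Let $T^*(\epsilon)$ be the least $T$ with $P_e^*(T)\le\epsilon$. Until Section VI we assume that
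$$1\le d=o(r),\qquad n^\theta\le r=o(n)\quad\text{for a fixed }\theta>0. \tag{1}$$

A pool of size $xn/r$ contains about a fraction $x^2/r^2$ of all pairs, and it is inhibited with probability about $1-e^{-x}$. This suggests recording the sizes of the pools through a pair.

A *profile* $\mathbf x$ is a finite, possibly empty, list of positive reals. Its cost and masking probability are
$$\gamma(\mathbf x)=\sum_{x\in\mathbf x}x^{-2},\qquad \pi(\mathbf x)=\prod_{x\in\mathbf x}(1-e^{-x}).$$
With $X$ ranging over random profiles that take finitely many values, define
$$\phi(c)=\inf\{\mathbb E\,\pi(X):\mathbb E\,\gamma(X)\le c\},\qquad E(c)=-2\ln\phi(c). \tag{2}$$
Let $x_*\approx1.83$ attain the maximum defining $\kappa$, and put $c_*=x_*^{-2}$.

**Lemma 1.**

1. $\phi(c)=1-4e^{-2}c$ for $0\le c\le1/4$.
2. $\phi(c)\ge e^{-\kappa c}$, with equality at integer multiples of $c_*$.
3. $E$ is continuous and strictly increasing, and $8e^{-2}<E(c)/c\le2\kappa$ for $c>0$. This ratio tends to $8e^{-2}$ as $c\to0$ and to $2\kappa$ as $c\to\infty$.

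*Proof.* Since $x^2e^{-x}\le4e^{-2}$, we have $1-\pi(\mathbf x)\le\sum_{x\in\mathbf x}e^{-x}\le4e^{-2}\gamma(\mathbf x)$. Equality is attained by taking the profile $(2)$ with probability $4c$ and the empty profile otherwise. This proves the first claim.

By the definition of $\kappa$, $\pi\ge e^{-\kappa\gamma}$. Jensen's inequality gives the second claim, with equality for profiles consisting of copies of $x_*$.

Mixing random profiles shows that $\phi$ is convex. It is positive and non-increasing, and it tends to zero, so it is strictly decreasing and continuous on $(0,\infty)$. Concatenating independent profiles gives $\phi(c+c')\le\phi(c)\phi(c')$. Hence $\phi(c)\le\phi(c/m)^m<e^{-4e^{-2}c}$ for any integer $m\ge4c$. The two limits follow from the first two claims and monotonicity. ∎

In particular, $E(\lambda c)/E(c)\to1$ uniformly in $c$ as $\lambda\to1$. For fixed $\lambda\ne1$, this ratio stays bounded away from $1$.

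## III. Pair Coverings from Rank-Metric Codes

Ideally we would cover every pair exactly once, using about $q^2$ blocks that each hold a fraction $1/q$ of the items. Fisher's inequality forbids this when there are more items than blocks.

Hashing the items onto an affine plane of order $q=\Theta(r)$ is not an adequate substitute. With polynomially small probability, an inhibitor lands on the same point as a given item and inhibits all of its pools. We are aiming for much smaller error probabilities, so distinct items must share few blocks.

The construction below uses the linearized polynomials of Delsarte–Gabidulin codes [15], [16]. Its dimension count is the one used for linear blocking sets [17].

**Lemma 2.** Let $t$ be prime, let $k,j\ge1$ be integers, and put $q=t^k$. There is a set of $(tq)^j$ labels and a family of at most $\frac{t}{t-1}q^2$ blocks such that:

- every block contains exactly a fraction $1/q$ of the labels;
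- any two distinct labels share at least one and at most $t^j$ blocks.

*Proof.* Let $F$ be the field with $t^{k+1}$ elements. The labels are the polynomials $f(z)=\sum_{i=0}^{j-1}a_iz^{t^i}$ with $a_i\in F$. Each defines an $\mathbb F_t$-linear map on $F$.

Choose a nonzero representative $z$ of each one-dimensional $\mathbb F_t$-subspace of $F$. For each such $z$ and each additive coset $y\in F/\mathbb F_t$, form the block $\{f:f(z)\in y\}$. There are $q(tq-1)/(t-1)$ blocks. For a uniform label, the term $a_0z$ makes $f(z)$ uniform, so every block has density $1/q$.

For $f\ne f'$, put $g=f-f'$. The common blocks correspond to the representatives $z$ with $g(z)\in\mathbb F_t$. The linear map $z\mapsto g(z)+\mathbb F_t$ goes from dimension $k+1$ to dimension $k$, so at least one such representative exists. The nonconstant polynomial $g$ has degree at most $t^{j-1}$, so there are at most $t\cdot t^{j-1}$ of them. ∎

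## IV. Pooling Design and Decoding Algorithm

We stack two independent matrices $M_1$ and $M_2$. The first identifies the defectives, much as in [1]. For a known $s\ge r+d$, it has $T_1$ rows with i.i.d. Bernoulli entries of parameter $p=1/(24s)$. The decoder is as follows.

1. Declare an item defective if it lies in at least $T_1p/4$ positive pools of $M_1$.
2. Let $\mathcal C$ be the set of remaining items that lie in no positive pool of $M_2$. If $|\mathcal C|=r$, declare $\mathcal C$ to be the inhibitors.
3. Otherwise, declare as inhibitors the items of $\mathcal C$ that are the only member of $\mathcal C$ in some active pool of $M_2$.

This takes time $O(nT)$.

We next construct the main building block of $M_2$. Fix $c>0$ and $0<\eta<1$. Choose a random profile $X$ with $\mathbb E\gamma(X)\le c$ and $\mathbb E\pi(X)\le\phi(c)+\eta/4$, and let $m$ bound its length. Choose a prime $t$ with $t/(t-1)\le1+\eta/4$. Put $j=\lceil4/\theta\rceil$ and $\Lambda=t^j$.

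For a real parameter $K$, let $\ell(x)$ be the least prime that is at least $K/x$, and set
$$\psi_{\mathbf x}(N)=\prod_{x\in\mathbf x}\Big(1-\big(1-1/\ell(x)\big)^N\Big),\qquad \zeta=\frac{2\Lambda m}{K}.$$
As $K\to\infty$, the prime number theorem gives $\ell(x)\sim K/x$, and so $\psi_{\mathbf x}(K)\to\pi(\mathbf x)$. Hence there is a constant $K_0$ such that, for all $K\ge K_0$,
$$\mathbb E\sum_{x\in X}\ell(x)(\ell(x)+1)\le(1+\eta/4)cK^2, \tag{3}$$
$$a:=e^{m(e^\zeta-1)}\,\mathbb E\,\psi_X(K)\le\phi(c)+\eta/2. \tag{4}$$

Let $q$ be the largest power of $t$ with $r/q\ge K_0$, and take $K=r/q<tK_0$. Make the following choices, all independently.

1. Give each item a uniform label from Lemma 2. An item belongs to the blocks that contain its label.
2. Give each block $B$ a profile $X_B$ distributed as $X$.
3. For each $B$ and each entry $x$ of $X_B$, send every item of $B$ to a uniform point of the affine plane of order $\ell(x)$. Each of the $\ell(x)(\ell(x)+1)$ lines defines a pool.

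Let $\mathcal G$ be the event that all labels are distinct and there are at most $(1+\eta)cr^2$ pools. For large $n$ there are at least $n^3$ labels, so they are distinct with probability $1-o(1)$. By (3), the number of pools has mean at most $(1+\eta/4)^2cr^2$. It is a sum of $O(r^2)$ independent bounded terms, so Chebyshev's inequality gives $\Pr\{\mathcal G\}=1-o(1)$.

A *$(c,\eta)$-layer* is this random matrix conditioned on $\mathcal G$.

### A. Error Analysis

In step 1, a row of $M_1$ is positive and contains a given defective with probability at least $p(1-rp)\ge p/2$. For any other item, this probability is at most $dp^2\le p/24$. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and is at least $\tau\ge6\mu$ with probability at most $2^{-\tau}$. Therefore
$$\Pr\{\text{step 1 errs}\}\le n\,e^{-T_1/(384s)}. \tag{5}$$

Let $U$ be a set of one or two non-defective items. Call $U$ *masked* in a matrix if every active pool containing exactly one item of $U$ also contains an inhibitor outside $U$.

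**Lemma 3.** If step 1 is correct and no pair is masked in $M_2$, then the decoder is correct.

*Proof.* We have $\mathcal I\subseteq\mathcal C$, so step 2 is correct when $|\mathcal C|=r$. An active pool that meets $\mathcal C$ is negative, so it contains an inhibitor. Thus step 3 never declares a normal item. Also, two normal items in $\mathcal C$ would form a masked pair.

The remaining case is $\mathcal C=\mathcal I\cup\{u'\}$. Suppose that step 3 misses an inhibitor $u$. Then each active pool containing $u$ but not $u'$ holds another inhibitor. So does each active pool containing $u'$ but not $u$. Hence $\{u,u'\}$ is masked. ∎

**Proposition 1.** Fix $c$ and $\eta$, and let $n$ be large. For every configuration with at most $r$ inhibitors and at least $d$ defectives, and every set $U$ of one or two non-defective items,
$$\Pr\{U\text{ is masked in a }(c,\eta)\text{-layer}\}\le(\phi(c)+\eta)^{|U|d}.$$

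*Proof.* We first work without conditioning on $\mathcal G$, and bound the probability that $U$ is masked and all labels are distinct.

*Selecting blocks.* Reveal the labels of $U$, which we may assume distinct. Then reveal the labels of $d$ defectives in turn. Call a defective $v$ *fresh* if it lies in no previously selected block and in no block containing two items of $U$. If $v$ is fresh, select for each $u\in U$ a block containing $u$ and $v$, which exists by Lemma 2.

The selected blocks are distinct, and each contains exactly one item of $U$. Given the past, a defective fails to be fresh with probability at most
$$\xi=(2d+\Lambda)/q=o(1).$$
If $b$ is the number of selected blocks, it follows that
$$\mathbb E\,a^b\le(a^{|U|}+\xi)^d. \tag{6}$$

*Inside a block.* Let $B$ be selected for $u$ and $v$, and let $N_B$ count its inhibitors outside $U$. In each plane of $B$, choose a line through the points of $u$ and $v$. This line is an active pool, and each of the $N_B$ inhibitors lands on it independently with probability $1/\ell(x)$. Given all labels and profiles, $U$ is therefore masked with probability at most
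$$\prod_{B\text{ selected}}\psi_{X_B}(N_B).$$

For $\beta>0$, the function $N\mapsto\ln(1-e^{-\beta N})$ is concave. Its derivative at $K$ is $\beta/(e^{\beta K}-1)\le1/K$. Bounding it by its tangent gives
$$\psi_{X_B}(N)\le\psi_{X_B}(K)\,e^{\sigma_B(N-K)}\qquad(N\ge0), \tag{7}$$
where $0\le\sigma_B\le m/K$ depends only on $X_B$.

*Averaging over the inhibitors.* Fix the selected blocks and their profiles, and put $\Sigma=\sum_B\sigma_B\le bm/K$. Each inhibitor outside $U$ contributes
$$Z=\sum_{B\text{ selected}}\sigma_B\,\mathbf 1\{\text{it lies in }B\}$$
to $\sum_B\sigma_BN_B$. These contributions are independent, and $\mathbb EZ=\Sigma/q$.

If the inhibitor's label differs from those of $U$, it lies in at most $2\Lambda$ selected blocks. Then $Z\le\zeta$, and so $e^Z\le1+e^\zeta Z$. Using $r/q=K$,
$$\mathbb E\Big[e^{\sum_B\sigma_B(N_B-K)}\,\mathbf 1\{\text{labels distinct}\}\Big]
\le e^{-K\Sigma}\Big(1+\frac{e^\zeta\Sigma}{q}\Big)^r
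\le e^{bm(e^\zeta-1)}.$$

The selected blocks have independent profiles. Averaging over these and using (7) and (4) gives the bound $a^b$. By (6), the masking probability conditioned on $\mathcal G$ is at most $(a^{|U|}+\xi)^d/\Pr\{\mathcal G\}$. The claim follows because $a\le\phi(c)+\eta/2$, $\xi=o(1)$, $\Pr\{\mathcal G\}=1-o(1)$ and $d\ge1$. ∎

**Theorem 1.** Under (1), for every sequence $T=T(n)$,
$$P_e^*(T)\le n^2\exp\big(-(1-o(1))\,d\,E(T/r^2)\big).$$

*Proof.* Put $c=T/r^2$. We may assume that $dE(c)\ge\ln n$, since otherwise the bound is trivial. Take $s=r+d$ and $T_1=\lceil768sdc\rceil=o(T)$. By (5), step 1 errs with probability at most $ne^{-2dc}\le ne^{-dE(c)}$.

By Lemma 3 and a union bound, it suffices to find $M_2$ with at most $T-T_1$ rows in which each pair is masked with probability at most $e^{-(1-o(1))dE(c)}$. Passing to subsequences, there are three cases.

1. If $c\to0$, use i.i.d. entries with parameter $p_2=2/r$. A row prevents a given pair from being masked with probability at least
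$$2p_2(1-p_2)^{r+1}\big(1-(1-p_2)^d\big)\sim8e^{-2}d/r^2.$$
This suffices because $E(c)\sim8e^{-2}c$.

2. If $c\to c_0\in(0,\infty)$, use one $(c_0/(1+\eta)^2,\eta)$-layer. Apply Proposition 1 and let $\eta\to0$.

3. If $c\to\infty$, stack $\lfloor(T-T_1)/((1+\eta)c_*r^2)\rfloor$ independent $(c_*,\eta)$-layers. A pair is masked in each with probability at most $(e^{-\kappa c_*}+\eta)^{2d}$. Let $\eta\to0$ and use $E(c)\sim2\kappa c$. ∎

## V. Lower Bound for Non-Adaptive Pooling Designs

We bound from below the probability that exchanging an inhibitor with a normal item changes no outcome. The next lemma accounts for sampling without replacement.

**Lemma 4.** Let $b_1,\dots,b_L\in[0,1]$ be random, and let $\bar b$ be the expectation of their average. Independently draw distinct uniform indices $i_1,\dots,i_k$, where $k<L$. Then
$$\mathbb E\prod_{h=1}^kb_{i_h}\ge\Big(1-\frac{L}{L-k}(1-\bar b)\Big)_+^k .$$

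*Proof.* Suppose first that the $b_i$ are fixed. At every draw, at least $L-k$ indices remain, and the sum of $1-b_i$ over them is at most $L(1-\bar b)$. Successive conditioning gives the inequality. Its right side is convex in $\bar b$, so Jensen's inequality gives the general case. ∎

**Theorem 2.** Under (1), if $T\ll\min\{r^3/d,n^2\}$, then
$$P_e^*(T)\ge\tfrac14\exp\big(-(1+o(1))\,d\,E(T/r^2)\big).$$

*Proof.* Fix a design, a decoder with error probability $P_e$, and $0<\eta<1/10$. Put $c=T/r^2$ and $c'=c/(1-3\eta)^2$.

*Two indistinguishable configurations.* Choose a uniform set $V$ of $\lceil\eta n\rceil$ items, and let $W$ be its complement. Choose distinct uniform items $u,u',v_1,\dots,v_d\in V$ and a uniform set $\mathcal J\subseteq W$ of size $r-1$. Put $\mathcal D=\{v_1,\dots,v_d\}$. Both $(\mathcal D,\mathcal J\cup\{u\})$ and $(\mathcal D,\mathcal J\cup\{u'\})$ are uniformly distributed configurations.

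Let $\mathcal A$ be the event that every pool meeting both $\mathcal D$ and $\{u,u'\}$ also meets $\mathcal J$. On $\mathcal A$ the two configurations have the same outcomes, so the decoder fails on at least one. Thus $2P_e\ge\Pr\{\mathcal A\}$.

*Reduction to pairs.* Let $\mathcal J'$ contain each item of $W$ independently with probability $1-e^{-r/n}$. Its mean size is at most $(1-\eta)r$, so $\Pr\{|\mathcal J'|\ge r\}\le e^{-\eta^2r/2}$ by the Chernoff bound. Outside this event we can couple the sets so that $\mathcal J'\subseteq\mathcal J$. The event $\mathcal A$ is increasing in $\mathcal J$.

Harris's inequality [18] states that, under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities. Apply it to the events that individual pools meet $\mathcal J'$. With
$$w(u,v)=\prod_{\text{pools }P\ni u,v}\big(1-e^{-r|P\cap W|/n}\big),$$
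we obtain
$$2P_e\ge Q-e^{-\eta^2r/2},\qquad Q:=\mathbb E\prod_{i=1}^dw(u,v_i)\,w(u',v_i). \tag{8}$$
A pool may occur several times in this product, which only makes the product smaller.

*The profile of a pair.* Write $v=v_1$. Put $x_P=(1-3\eta)r|P|/n$, and let $\mathbf x(u,v)$ list $x_P$ over the pools containing $u$ and $v$. Since $(u,v)$ is a uniform pair of distinct items,
$$\mathbb E\,\gamma(\mathbf x(u,v))\le\sum_{P\ne\emptyset}\Big(\frac{|P|}n\Big)^2x_P^{-2}\le c'. \tag{9}$$

Call $P$ *thin* if $|P\cap W|<(1-3\eta)|P|$. If no thin pool contains $u$ and $v$, then $w(u,v)\ge\pi(\mathbf x(u,v))$.

Given $u,v\in P$, the number of other items of $P$ in $V$ is hypergeometric with mean at most $\eta|P|$. If $P$ is thin and $|P|\ge2/\eta$, this number exceeds $2\eta|P|$. By Hoeffding's inequality [19], that has probability at most $e^{-2\eta^2|P|}$. Hence
$$\Pr\{\text{a thin pool contains }u,v\}\le\xi:=\frac T{n^2}\max\Big\{\frac4{\eta^2},\ \sup_{g>0}g^2e^{-2\eta^2g}\Big\}. \tag{10}$$
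We have $\xi=o(1)$ because $T\ll n^2$, and $\xi=o(c)$ because $r\ll n$.

Passing to subsequences, we may assume that $c$ converges in $[0,\infty]$.

*Bounded $c$.* By (2), (9) and (10),
$$\mathbb E\,w(u,v)\ge\phi(c')-\xi.$$
Apply Lemma 4 with $k=2$ to the choice of $u,u'$, given $V$ and $v$. This gives
$$\mathbb E\,w(u,v)w(u',v)\ge\big(1-(1+o(1))(1-\phi(c')+\xi)\big)_+^2 .$$
Now apply it with $k=d=o(|V|)$ to the choice of $v_1,\dots,v_d$, given $V,u,u'$.

If $c$ has a positive limit, the result is $Q\ge(\phi(c')-o(1))^{2d}$. If $c\to0$, it is $Q\ge(1-(8e^{-2}+o(1))c')^d$. In both cases,
$$Q\ge e^{-(1+o(1))dE(c')}.$$

*Unbounded $c$.* Given $V,u,u'$, call $v$ *good* if no thin pool contains $\{u,v\}$ or $\{u',v\}$, and
$$\gamma(\mathbf x(u,v))+\gamma(\mathbf x(u',v))\le2(1+\eta)c'.$$
By (9), (10) and Markov's inequality, $v$ is good with probability at least $\eta/(1+\eta)-2\xi\ge\eta/2$. By Lemma 4, all of $v_1,\dots,v_d$ are good with probability at least $(\eta/4)^d$ for large $n$. Since $\pi\ge e^{-\kappa\gamma}$ and $c'\to\infty$,
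$$Q\ge(\eta/4)^de^{-2\kappa(1+\eta)c'd}=e^{-(1+\eta+o(1))dE(c')}.$$

In every case $dE(c')=O(Td/r^2)=o(r)$. The subtracted term in (8) is therefore eventually at most $Q/2$, so $P_e\ge Q/4$. None of the estimates depends on the design. Letting $\eta\to0$ completes the proof. ∎

Theorems 1 and 2 give the main result.

**Corollary 1.** Under (1), if $\frac{r^2}d\ln n\ll T\ll\min\{r^3/d,n^2\}$, then
$$P_e^*(T)=\phi(T/r^2)^{(2+o(1))d}.$$
Equivalently, if $\ln n\ll\ln\frac1\epsilon\ll\min\{r,n^2d/r^2\}$, then
$$T^*(\epsilon)\sim r^2\phi^{-1}\big(\epsilon^{1/(2d)}\big).$$

*Proof.* Here $dE(T/r^2)\gg\ln n$, so the prefactors in both theorems are negligible. The inversion follows from the observation after Lemma 1. ∎

**Corollary 2.** Assume (1) and $\frac{r^2}d\ln n\ll n^2$. For fixed $\delta>0$,
$$\frac{\delta}{2\kappa}-o(1)\le\frac{T^*(n^{-\delta})}{(r^2/d)\ln n}\le\frac{e^2(\delta+2)}8+o(1).$$

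*Proof.* Use $8e^{-2}c\le E(c)\le2\kappa c$ in the two theorems. ∎

Under these assumptions, the design of [1] thus has the optimal order of tests for its error target $n^{-\delta}$.

**Corollary 3.** Under (1),
$$\Omega\big(\min\{r^3/d,n^2\}\big)\le T^*(0)\le\Big(\frac1{2\kappa}+o(1)\Big)\frac{r^3}d\ln\frac nr .$$

*Proof.* The lower bound follows from Theorem 2. There are $\exp((1+o(1))r\ln(n/r))$ equally likely configurations. With the stated number of tests, Theorem 1 puts $P_e^*$ below the probability of a single configuration. Hence $P_e^*=0$. ∎

*Remark 1.* Table I of [1] lists, from [5], a zero-error lower bound $\Omega(r^3\log n/\log r)$ under exact knowledge of $r$ and $d$. Corollary 3 shows that it cannot hold in that form when $d\gg\log r$. There is no conflict if $d$ is only an upper bound, since the design must then also handle a single defective.

*Remark 2.* Consider an i.i.d. design, allowing the parameter $p$ to vary between rows. A row separates the two configurations in the proof of Theorem 2 with probability
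$$2p(1-p)^r\big(1-(1-p)^d\big)\le2dp^2e^{-pr}\le8e^{-2}d/r^2.$$
For any decoder, the error probability averaged over the matrix is therefore at least $\frac12(1-8e^{-2}d/r^2)^T$. By Lemma 1 and the first case of Theorem 1, such designs attain the exponent of Corollary 1 if and only if $T=o(r^2)$. For $T\gg r^2$, the optimal exponent is larger by the factor $\kappa e^2/4\approx1.082$.

## VI. GTI When Only Upper Bounds Are Known

Suppose we know only that $0\le r\le R$ and $1\le d\le D$, where $R,D=o(n)$. As in [1], the design may be random, and its error probability is maximized over $(r,d)$. Let $P_{\rm ub}^*(T)$ denote the optimum.

**Proposition 2.** Suppose that $R\ge n^\theta$ for a fixed $\theta>0$, that $D=o(R^2)$, and that $R^2\ln n\ll T\ll\min\{R^3,n^2\}$. Then
$$\ln\frac1{P_{\rm ub}^*(T)}\sim\frac{\kappa T}{R^2}.$$

*Proof.* Put $c=T/R^2$, so that $c\gg\ln n$.

For the design, take $s=R+D$ and $T_1=\lceil768sc\rceil=o(T)$. By (5), step 1 errs with probability at most $ne^{-2c}$. Fill the remaining rows with independent $(c_*,\eta)$-layers built for $R$ inhibitors, and declare all of $\mathcal C$ to be inhibitors. When step 1 is correct, this fails only if some single normal item is masked. Apply Proposition 1 with $|U|=1$ and $(r,d)=(R,1)$, and let $\eta\to0$. The probability of this failure is at most $ne^{-(\kappa-o(1))c}$.

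For the lower bound, use the construction of Theorem 2 with $(r,d)=(R,1)$. Compare $(\{v\},\mathcal J\cup\{u\})$ with $(\{v\},\mathcal J)$. These are uniform configurations with $R$ and $R-1$ inhibitors. Their outcomes agree if every pool through $u$ and $v$ meets $\mathcal J$. As in (8), the sum of their error probabilities is at least
$$\mathbb E\,w(u,v)-e^{-\eta^2R/2}.$$
By (9), (10) and Markov's inequality, $\mathbb E\,w(u,v)\ge\frac\eta2e^{-\kappa(1+\eta)c'}$. The subtracted term is negligible because $c=o(R)$. Letting $\eta\to0$ completes the proof. ∎

*Remark 3.* This exponent is half of that for exactly $R$ inhibitors and one defective. When $r$ is known, an error requires two masked items. When it is unknown, one is enough.

## VII. Conclusion

Under (1), we determined the error exponent of non-adaptive SCP for $\frac{r^2}d\ln n\ll T\ll\min\{r^3/d,n^2\}$. The optimal design changes near $T=r^2$, where a typical pair of items begins to share a pool. Well below that point, i.i.d. pooling is optimal. From that point on, covering the pairs evenly gives a larger exponent, and rank-metric codes provide such a covering.

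Our bounds do not fix the leading constant when $T=\Theta(\frac{r^2}d\ln n)$, and they leave a logarithmic gap at zero error. It would also be interesting to know whether the same exponent holds when $n$ grows faster than every power of $r$.
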